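\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Deterministic Resilient Quantized Consensus\\ in Multi-Hop Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
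\maketitle

\begin{abstract}
We consider agents with integer states that communicate over paths of at most $l$ hops in a directed network containing malicious or Byzantine nodes. The known multi-hop mean subsequence reduced (MSR) algorithm for this problem is randomized, has no time bound, and needs a stronger graph condition against malicious nodes once messages are delayed. We give a deterministic algorithm, using an upper bound $D$ on the number of agents, under which the normal states stay within their initial range and are eventually equal and constant in every run. Updates may be asynchronous and delays unbounded, provided that no broadcast of a malicious node is lost and that each agent hears along all fault-free paths before its first update. Our graph condition is necessary and sufficient within a class of MSR-type algorithms. For at most $f$ malicious nodes, it follows from $(f+1,f+1)$-robustness with $l$ hops, the condition previously used in the absence of delays. If the delay bound and the update interval sum to $\Delta$ and the initial range has length $K$, the agents disagree during $O(\Delta D\log(K+2))$ steps in total. The price is additional memory, and the adversaries can choose when some of these steps occur.
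\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{greement} among agents that cannot all be trusted is a basic task in the security of networked systems. Two kinds of attackers are usually distinguished. A malicious node may lie, but it broadcasts, so all its neighbors are told the same lie \cite{leblanc}. A Byzantine node may tell each neighbor something else \cite{vtl}. Mean subsequence reduced (MSR) algorithms cope with both by discarding extreme values, and they succeed on graphs that are sufficiently robust \cite{leblanc,vtl}. Relaying messages over several hops weakens this requirement \cite{su,yi-multihop,yi-async}.

This paper concerns resilient quantized consensus, where the states are integers and must become exactly equal. Dibaji, Ishii, and Tempo \cite{dibaji} combined one-hop MSR averaging with randomized rounding. They showed that deterministic rounding does not suffice for their rule, and they left the convergence time open. The work closest to ours is that of Yuan and Ishii \cite{yi}, who extended the method to $l$ hops under the name QMW-MSR. Their Theorem~1 states that, in a synchronous network with at most $f$ malicious nodes, it reaches consensus almost surely if and only if the graph is $(f+1,f+1)$-robust with $l$ hops. For deterministic asynchronous updates with bounded delays, their Theorem~3 leaves a gap. The same condition is stated as necessary, whereas the sufficient condition is $(f+1)$-strict robustness with $l$ hops, which is their condition for Byzantine nodes. On a complete graph, this is the gap between $2f+1$ and $3f+1$ agents.

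In distributed computing, exact consensus usually includes an irrevocable decision. Tight conditions for synchronous directed networks of known topology are given in \cite{tseng,khan}. In asynchronous networks, deterministic decisions are impossible \cite{flp}, and even approximate decisions require $3f+1$ agents under local broadcast \cite{khan-async}. The problem in \cite{dibaji,yi} asks for no such decision. It is therefore closer to stabilizing consensus, which was studied for complete networks with Byzantine nodes in \cite{angluin}, and for dynamic directed networks without lying nodes in \cite{minmax}.

\begin{table}[t]
\caption{Comparison for at most $f$ malicious nodes and $l$ hops.}
\label{tab}
\centering\footnotesize
\renewcommand\arraystretch{1.3}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c}
\hline
 & QMW-MSR \cite{yi} & Algorithm~1\\
\hline
Agreement & almost surely & in every run\\
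Delays & bounded & finite\\
Sufficient with delays & $(f{+}1)$-strictly robust & $(f{+}1,f{+}1)$-robust\\
Rounds in disagreement & no bound given & $O(D\log(K+2))$\\
Agreement can be left & no & finitely often\\
Bound $D\ge n$ known & no & yes\\
Integers per message & $1$ & $2(D+1)$\\
\hline
\end{tabular}
\end{table}

Our contributions are the following; see also Table~\ref{tab}. First, we remove the randomization. Given a bound $D$ on the number $n$ of agents, our algorithm reaches consensus in every run, even against adversaries that observe all current states. It succeeds exactly on the graphs that we call cover robust, and no algorithm of MSR type (Definition~\ref{def:msr}) succeeds on any other graph. This one condition covers malicious, Byzantine, and mixed adversaries, whether bounded in total or locally.

Second, the condition is unaffected by asynchronous updates and finite delays, as long as malicious broadcasts are not lost and initial messages on fault-free paths precede the first updates (Assumption~\ref{as:time}). In particular, $(f+1,f+1)$-robustness with $l$ hops suffices against $f$ malicious nodes in total. The gap in \cite[Theorem~3]{yi} is thus closed at its weaker end. We show that this cannot be done with QMW-MSR itself.

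Third, the agents disagree in only $O(D\log(K+2))$ rounds, where $K$ is the length of the initial range and a round is one step in the synchronous case. In contrast, malicious nodes that observe the current states can delay QMW-MSR for $2^{\Omega(n\log n)}$ expected steps on a complete graph, and forever on a $(2,2)$-robust graph. Unlike QMW-MSR, however, our algorithm may leave an agreement before settling on the final one, and the time of the last change is not bounded. We also give two variants, for which we prove convergence but not the above count. One needs no knowledge of $n$ when delays and update intervals are bounded. The other sends two integers per message.

Several ingredients come from earlier work. Spreading minima and then taking the maximum of recent minima is the MinMax scheme of Charron-Bost and Moran \cite{minmax}. Tracking a changing maximum by a cascade of variables, or by a leak, is used by Deplano, Franceschelli, and Giua \cite{deplano}. Trimming by message covers is from \cite{su,yi-multihop}, and one-hop MSR rules based on the maximum appear in \cite{nakamura}. Lemma~\ref{lem:prop} adapts the propagation argument of \cite{vtl}. We add a record for each path that prevents malicious nodes from exploiting delays, an analysis of the trimmed scheme under attack, and a two-sided output rule that yields the logarithmic dependence on $K$.

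Section~\ref{sec:prelim} describes the model and the algorithm, and Section~\ref{sec:graph} the graph condition. Synchronous and asynchronous networks are treated in Sections~\ref{sec:syn} and \ref{sec:asyn}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Let $\cG=(\cV,\mathcal{E})$ be a directed graph on $n$ nodes, where $(j,i)\in\mathcal{E}$ means that $i$ hears $j$. A path is a sequence of distinct nodes joined by edges. Its first node is the source, and its nodes other than the first and the last are intermediate. Fix integers $l\ge1$ and $f\ge0$. Let $\cP_i$ be the set of paths of $1$ to $l$ hops that end at $i$, and let $\cN_i^{l-}$ be the set of their sources. As in \cite{yi}, messages are relayed along these paths and are labeled with them, and node $i$ knows $f$ and $\cP_i$.

\begin{definition}
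A family of paths in $\cP_i$ is \emph{coverable} if some set $\cT\subseteq\cV\setminus\{i\}$ with $|\cT|\le f$ meets each of its paths.
\end{definition}

\subsection{Attack Models}

The nodes are divided into a nonempty set $\cN$ of normal nodes and a set $\cA$ of adversaries. The nodes in a subset $\cB\subseteq\cA$ are \emph{Byzantine} and may send different messages to different neighbors. Those in $\cA\setminus\cB$ are \emph{malicious}: whatever they transmit goes to all their out-neighbors. The malicious model is the case $\cB=\emptyset$, and the Byzantine model is the case $\cB=\cA$. Normal nodes know neither $\cA$ nor $\cB$.

Throughout, $\cA$ is \emph{$f$-local}, that is, $|\cA\cap\cN_i^{l-}|\le f$ for all $i\in\cN$. This includes the \emph{$f$-total} case $|\cA|\le f$. Adversaries may collude, observe all variables, alter what they relay, and remain silent. A malformed message counts as not sent.

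A path ending at a normal node is \emph{clean} if its intermediate nodes are normal. It is \emph{normal} if its source is normal as well. As in \cite{yi,su}, path labels cannot be forged, which we use in the following form.

\begin{assumption}\label{as:path}
A message received along a clean path was sent by the source of that path and has not been altered.
\end{assumption}

\subsection{Updates and Delays}

At time $k=0,1,\dots$, a normal node $j$ has a state $x_j[k]\in\mathbb{Z}$ and transmits a message $\mu_j[k]$. It then reads the messages that have arrived. If it updates at time $k$, it computes its variables for time $k+1$. Otherwise they keep their values. The network is \emph{synchronous} if all normal nodes update at all times and there are no delays. In general we require the following.

\begin{assumption}\label{as:time}
(a) Each normal node updates infinitely often.

(b) If $i\in\cN$ updates at time $k$ and $P\in\cP_i$ is a normal path with source $j$, then the last message received along $P$ is $\mu_j[k-\tau_P[k]]$ for some $0\le\tau_P[k]\le k$. Moreover, $k-\tau_P[k]\to\infty$.

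(c) A malicious node broadcasts at most one message of its own per step. Each such message arrives, after a finite delay, along every clean path of at most $l$ hops from that node.
\end{assumption}

Synchronous networks satisfy this assumption. Parts (a) and (b) relax the bounded update intervals and delays of \cite{yi}. As in the update rule there, a value is available on each normal path at each update; Remark~\ref{rem:start} treats the case where it is not. Part (c) says that broadcasts are delayed but not lost. An adversary whose broadcasts can be lost selectively must be counted in $\cB$.

We measure time in \emph{rounds}. These are intervals $[\kappa_t,\kappa_{t+1})$, with $0=\kappa_0<\kappa_1<\cdots$, each containing a time $\kappa_t'$ such that:
\begin{itemize}
\item[(R1)] every normal node updates during $[\kappa_t',\kappa_{t+1})$;
\item[(R2)] at every update at a time $k\ge\kappa_t'$, we have $k-\tau_P[k]\ge\kappa_t$ on all normal paths;
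\item[(R3)] the messages in Assumption~\ref{as:time}(c) sent at or before time $\kappa_t$ have arrived by time $\kappa_t'$.
\end{itemize}
In a synchronous network we take $\kappa_t=\kappa_t'=t$. We will often use the following consequence of (R1) and (R2).
\begin{itemize}
\item[($\ast$)] The variables of a normal node at a time $k\ge\kappa_{t+1}$ were computed in an update at which the last message on each normal path dated from a time in $[\kappa_t,k)$.
\end{itemize}

\subsection{Resilient Quantized Consensus and Algorithm}

Let $\cS=[\min_{i\in\cN}x_i[0],\,\max_{i\in\cN}x_i[0]]$, and let $K$ be the length of this interval.

\begin{definition}\label{def:cons}
An algorithm achieves \emph{resilient quantized consensus} for $(\cA,\cB)$ if every run, for all initial states and all adversary behaviors, has the following properties.
\begin{enumerate}
\item Safety: $x_i[k]\in\cS\cap\mathbb{Z}$ for all $i\in\cN$ and $k\ge0$.
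\item Agreement: there are $k_a$ and $x^*$ such that $x_i[k]=x^*$ for all $i\in\cN$ and $k\ge k_a$.
\end{enumerate}
\end{definition}

This is the objective of \cite{yi}, with ``almost surely'' replaced by ``in every run.''

For a vector $z=(z_P)_{P\in\cP_i}$ with entries in $\mathbb{Z}\cup\{\pm\infty\}$, define the trimmed maximum and the trimmed minimum by
\[
\Phi_i(z)=\min_{\cT}\max_{P\cap\cT=\emptyset}z_P,\qquad
\Psi_i(z)=\max_{\cT}\min_{P\cap\cT=\emptyset}z_P .
\]
Here $\cT$ ranges over the subsets of $\cV\setminus\{i\}$ of size at most $f$, and $\max\emptyset=-\infty$, $\min\emptyset=+\infty$. For $l=1$, these are the $(f+1)$-th largest and smallest entries. For each integer $v$, the definitions give
\begin{align}
\Phi_i(z)\ge v&\iff\{P:z_P\ge v\}\text{ is not coverable},\label{eq:phi}\\
\Psi_i(z)\ge v&\iff\{P:z_P<v\}\text{ is coverable}.\label{eq:psi}
\end{align}
For $i\in\cN$, the choice $\cT=\cA\cap\cN_i^{l-}$ gives
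\begin{equation}\label{eq:normal}
\Phi_i(z)\le\max_{P\text{ normal}}z_P,\qquad
\Psi_i(z)\ge\min_{P\text{ normal}}z_P .
\end{equation}

The algorithm is built from a subroutine that we call a \emph{tracker}. Let $D\ge n$ be an integer known to all nodes. Node $i$ holds integers $y_i^0,\dots,y_i^D$, all initially equal to an input $\xi_i$, and transmits this vector. We also write $u_i$ for $y_i^0$. For each $P\in\cP_i$, node $i$ stores
\begin{itemize}
\item $r_P[k]$, the smallest entry of index $0$ in \emph{all} messages received along $P$ up to time $k$;
\item $y_P^s[k]$, the entry of index $s$ in the \emph{last} such message.
\end{itemize}
Both are $+\infty$ if nothing has been received. Put $z_P^s[k]=\max\{r_P[k],y_P^s[k]\}$. An update at time $k$ sets
\begin{align}
u_i[k+1]&=\min\{u_i[k],\,\Psi_i(r[k])\},\label{eq:u}\\
y_i^s[k+1]&=\max\{u_i[k+1],\,\Phi_i(z^{s-1}[k])\},\quad 1\le s\le D.\label{eq:y}
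\end{align}

For a closed interval $I$ with integer endpoints, let $\sigma(I)$ be the integer in $I$ divisible by the highest power of two, where $0$ is divisible by all powers. It is unique, because an even multiple of $2^a$ lies between any two odd multiples of $2^a$. We write $\langle p,q\rangle$ for the closed interval with endpoints $p$ and $q$, in either order.

\begin{algorithm}[t]
\caption{Deterministic Min--Max MSR Algorithm}
\KwIn{Node $i$ knows $x_i[0]$, $f$, $\cP_i$, and $D\ge n$.}
Start two trackers, $y$ with input $x_i[0]$ and $\tilde y$ with input $-x_i[0]$.

\For{$k\ge0$}{
\textbf{1) Exchange:} Transmit $\mu_i[k]=(y_i[k],\tilde y_i[k])$, relay the messages of other nodes, and refresh the stored values of all paths in $\cP_i$.

\textbf{2) Trim and update:} If $k$ is an update time, apply \eqref{eq:u} and \eqref{eq:y} to each tracker.

\textbf{3) Output:} $x_i[k+1]=\sigma\big(\langle y_i^D[k+1],-\tilde y_i^D[k+1]\rangle\big)$.
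}
\end{algorithm}

The idea of Algorithm~1 is as follows. The values $u_i$ decrease until trimming stops them. Rule \eqref{eq:y} spreads the largest remaining value and forgets outdated ones within $D$ rounds. The record $r_P$ enters both rules, and this leaves a malicious node two options for each level $v$. If it ever announces a value below $v$, then all its receivers eventually count it as being below $v$ in \eqref{eq:u}. If it never does, then they all count it as supporting $v$ in \eqref{eq:y}, whatever else it sends. One tracker is enough for agreement. The second one and the map $\sigma$ limit how often the result can change.

Our necessity statements apply to the following class.

\begin{definition}\label{def:msr}
An algorithm, possibly randomized and with any amount of memory, is \emph{of MSR type} if for each integer $c$ there is a message $e(c)$ with the following property. In a synchronous run where a message arrives along every path at every step, a normal node with initial state $c$ keeps this state and transmits $e(c)$ for as long as the paths on which it has ever received a different message form a coverable family.
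\end{definition}

Algorithm~1 is of MSR type, with $e(c)$ the initial message of a node with state $c$. Indeed, a cover of the deviating paths shows that $\Psi_i\ge\xi_i\ge\Phi_i$ in both trackers. In QMW-MSR \cite{yi}, a node uses only the last value on each path. It discards as many of the largest values above its own as it can while their paths remain coverable, and does the same from below. It then averages the rest, including its own value, and rounds up with probability equal to the fractional part, independently of other nodes. This algorithm is of MSR type with $e(c)=c$.

\section{Graph Robustness with Message Covers}\label{sec:graph}

\subsection{Cover Robustness}

For $i\in\cN$ and $\cW\subseteq\cV$, let $\cC_i(\cW)$ be the family of clean paths in $\cP_i$ whose source is in $\cW$.

\begin{definition}\label{def:cover}
A set $\cW\subseteq\cV\setminus\cB$ is \emph{closed} if it contains a normal node and $\cC_i(\cV\setminus(\cW\cup\cB))$ is coverable for every $i\in\cW\cap\cN$. The graph $\cG$ is \emph{cover robust} for $(\cA,\cB)$, with parameters $f$ and $l$, if no two closed sets are disjoint.
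\end{definition}

The definition is modeled on the cut conditions for Byzantine nodes in \cite{su} and for local broadcast in \cite{khan}. Its use is that a closed set can reach every normal node through the trimming. Given a closed set $\cW$, let $\cW_0=\cW$ and
\begin{equation}\label{eq:layers}
\cW_{h+1}=\cW_h\cup\{i\in\cN:\cC_i(\cW_h)\text{ is not coverable}\}.
\end{equation}

\begin{lemma}\label{lem:prop}
If $\cG$ is cover robust for $(\cA,\cB)$ and $\cW$ is closed, then $\cN\subseteq\cW_{n-1}$.
\end{lemma}

\begin{proof}
Since $\cW_0\ne\emptyset$, the sequence stops growing within $n-1$ steps, so $\cW_n=\cW_{n-1}$. Hence $\cC_i(\cW_{n-1})$ is coverable for each normal $i\notin\cW_{n-1}$. If there were such a node, then $\cV\setminus(\cW_{n-1}\cup\cB)$ would be a closed set disjoint from $\cW$.
\end{proof}

\subsection{Relation to Robustness with $l$ Hops}

We recall the conditions in \cite{yi}. For $\cW\subseteq\cV$, let $\cX_{\cW}$ be the set of $i\in\cW$ for which $\cP_i$ contains $f+1$ paths that pairwise share only $i$, have their sources outside $\cW$, and have no intermediate node in $\cA$. The graph is \emph{$(f+1,f+1)$-robust with $l$ hops} with respect to $\cA$ if all disjoint nonempty sets $\cW,\cW'$ satisfy
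\[
\cX_{\cW}=\cW,\quad\text{or}\quad \cX_{\cW'}=\cW',\quad\text{or}\quad|\cX_{\cW}|+|\cX_{\cW'}|>f.
\]
It is \emph{$(f+1)$-strictly robust with $l$ hops} with respect to $\cA$ if $\cX_{\cW}\cup\cX_{\cW'}\ne\emptyset$ for all disjoint nonempty $\cW,\cW'\subseteq\cN$, where the paths are now taken in the subgraph induced by $\cN$. When $\cA$ is not named, the property is required for all sets $\cA$ allowed by the attack model.

\begin{lemma}\label{lem:rel}
(a) If $|\cA|\le f$ and $\cG$ is $(f+1,f+1)$-robust with $l$ hops with respect to $\cA$, then $\cG$ is cover robust for $(\cA,\emptyset)$.

(b) If $\cG$ is $(f+1)$-strictly robust with $l$ hops with respect to $\cA$, then $\cG$ is cover robust for $(\cA,\cB)$ for every $\cB\subseteq\cA$.

(c) Let $l=1$. If $\cG$ is cover robust for $(\cA,\emptyset)$ whenever $|\cA|\le f$, then it is $(f+1,f+1)$-robust. If it is cover robust for $(\cA,\cA)$, then it is $(f+1)$-strictly robust with respect to $\cA$.
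\end{lemma}

The proof is in Appendix~A. For $l\ge2$, we neither use nor claim the converses in (c).

\section{Synchronous Network}\label{sec:syn}

We begin with the setting of \cite[Theorem~1]{yi}. Define
\begin{equation}\label{eq:R}
b=\lceil\log_2(K+1)\rceil,\qquad R=D+(2b+1)(D+n+1).
\end{equation}

\begin{theorem}\label{thm:syn}
Let the network be synchronous with $l$-hop communication, let $\cA$ be $f$-local with Byzantine subset $\cB$, and let $D\ge n$. Algorithm~1 achieves resilient quantized consensus for $(\cA,\cB)$ if and only if $\cG$ is cover robust for $(\cA,\cB)$. In that case, the normal states are all equal at all but at most $R$ time steps. Otherwise, no algorithm of MSR type achieves resilient quantized consensus, even almost surely.
\end{theorem}

We need three lemmas. The first two concern a single tracker. They are stated for arbitrary rounds under Assumption~\ref{as:time}, so that Section~\ref{sec:asyn} can use them too. Let
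\[
M_t=\max_{i\in\cN}u_i[\kappa_t].
\]

\begin{lemma}\label{lem:upper}
(a) For $i\in\cN$, all entries $y_i^s[k]$ are integers between the smallest and the largest normal input, and $u_i[k]$ is nonincreasing in $k$. Thus $M_t$ is nonincreasing and eventually equals a constant $M_\infty$.

(b) For all $t,s\ge0$ and $k\ge\kappa_{t+s}$, the entries of index at most $s$ of every normal node at time $k$ are at most $M_t$. This part does not use (R3).
\end{lemma}

\begin{proof}
(a) Use induction on time. At an update, the values $r_P$ and $z_P^s$ on a normal path are entries that its source has held. By \eqref{eq:normal}, the term $\Psi_i$ in \eqref{eq:u} is at least the smallest normal input, and the term $\Phi_i$ in \eqref{eq:y} is at most the largest one. The claims follow.

(b) Use induction on $s$. The case $s=0$ follows from (a). Let $k\ge\kappa_{t+s+1}$, and consider the update that produced the entries of node $i$ at time $k$. By ($\ast$), the last message on each normal path $P$ dated from time $\kappa_{t+s}$ or later, so its entries of index at most $s$ were at most $M_t$. The record $r_P$ does not exceed the entry of index $0$ of that message. Hence $z_P^{s'}\le M_t$ for all $s'\le s$. Now apply \eqref{eq:normal}, \eqref{eq:y}, and $u_i[k]\le M_t$.
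\end{proof}

For a malicious node $j$, let $u_j[k]$ denote the smallest entry of index $0$ in the messages of its own that it has broadcast up to time $k$, or $+\infty$ if there are none. Then $u_j[k]$ is nonincreasing for every $j\in\cV\setminus\cB$. By Assumption~\ref{as:path},
\begin{equation}\label{eq:rec}
r_P[k]\ge u_j[k]\quad\text{on each clean path $P$ from $j\in\cV\setminus\cB$}.
\end{equation}

\begin{lemma}\label{lem:lower}
(a) For each $t$, there is a closed set $\cW$ such that $u_j[k]\ge M_{t+n}$ for all $j\in\cW$ and $k\le\kappa_t$. There is also a closed set $\cW$ such that $u_j[k]\ge M_\infty$ for all $j\in\cW$ and all $k$.

(b) If $\cG$ is cover robust for $(\cA,\cB)$, then for all $i\in\cN$, $t\ge D$, and $\kappa_t\le k<\kappa_{t+1}$,
\begin{equation}\label{eq:sandwich}
M_{t+n+1}\le y_i^D[k]\le M_{t-D}.
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $v=M_{t+n}$ and
\[
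\cZ_q=\{j\in\cV\setminus\cB:u_j[\kappa_q]\ge v\},\qquad t\le q\le t+n.
\]
The $n+1$ sets $\cZ_q\cap\cN$ are nested and nonempty. Hence $\cZ_q\cap\cN=\cZ_{q+1}\cap\cN$ for some $q$ with $t\le q<t+n$. We show that $\cW=\cZ_q$ is closed.

Let $i\in\cW\cap\cN$. By (R1), it updates at some time $k\in[\kappa_q',\kappa_{q+1})$. The source $j$ of a path $P\in\cC_i(\cV\setminus(\cW\cup\cB))$ has $u_j[\kappa_q]<v$. Thus $r_P[k]<v$, by (R2) if $j$ is normal and by (R3) if $j$ is malicious. On the other hand, $i\in\cZ_{q+1}$ gives
\[
\Psi_i(r[k])\ge u_i[k+1]\ge u_i[\kappa_{q+1}]\ge v.
\]
By \eqref{eq:psi}, the paths with $r_P[k]<v$ form a coverable family. So $\cW$ is closed, and the stated bound holds because $q\ge t$ and each $u_j$ is nonincreasing. As there are finitely many sets, one of them serves for infinitely many $t$. This gives the second statement.

(b) The upper bound is Lemma~\ref{lem:upper}(b). For the lower bound, let $v=M_{t+n+1}$. By (a) applied to $t+1$, there is a closed set $\cW$ on which $u_j[k]\ge v$ for $k\le\kappa_{t+1}$. With the sets \eqref{eq:layers}, we claim for $0\le h\le n-1$ that
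\begin{equation}\label{eq:claim}
y_i^s[k]\ge v\quad\text{if } i\in\cW_h\cap\cN,\ h\le s\le D,\ \kappa_h\le k\le\kappa_{t+1}.
\end{equation}
For $h=0$, this follows from $y_i^s\ge u_i$. Assume it for $h$. It suffices to consider $i\in\cW_{h+1}\setminus\cW_h$, $s\ge h+1$, and $\kappa_{h+1}\le k\le\kappa_{t+1}$. Take the update that produced $y_i^s[k]$ and a path $P\in\cC_i(\cW_h)$. If the source of $P$ is normal, then $y_P^{s-1}\ge v$ by ($\ast$) and the induction hypothesis. If the source is malicious, then it lies in $\cW$, because \eqref{eq:layers} adds only normal nodes, and $r_P\ge v$ by \eqref{eq:rec}. In both cases $z_P^{s-1}\ge v$. The family $\cC_i(\cW_h)$ is not coverable, so \eqref{eq:phi} and \eqref{eq:y} give $y_i^s[k]\ge v$. This proves \eqref{eq:claim}.

Finally, take $h=n-1$ and $s=D$, and use Lemma~\ref{lem:prop} together with $t\ge D\ge n$.
\end{proof}

\begin{lemma}\label{lem:sigma}
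(a) If $I\subseteq I'\subseteq I''$ and $\sigma(I)=\sigma(I'')$, then $\sigma(I')=\sigma(I)$.

(b) Along an increasing or a decreasing sequence of subintervals of $\cS$, the value of $\sigma$ changes at most $b$ times.
\end{lemma}

\begin{proof}
Let $\nu(x)$ be the exponent of $2$ in $x$, with $\nu(0)=\infty$. In (a), the maximizer of $\nu$ on $I''$ lies in $I\subseteq I'$, so it is also the maximizer on $I'$. For (b), if $I\subseteq I'$ and $\sigma(I)\ne\sigma(I')$, then $\nu(\sigma(I))<\nu(\sigma(I'))$ by uniqueness. So $\nu$ is strictly monotone over the successive values of $\sigma$. The interval $\cS$ contains at most $2^b$ integers, and hence at most one with $\nu\ge b$. There are thus at most $b+1$ successive values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syn}]
(Necessity) Let $\cW,\cW'$ be disjoint closed sets, and take any algorithm of MSR type. Put $c_j=1$ for $j\in\cW$ and $c_j=0$ otherwise. Each normal node $j$ starts from $c_j$. Each malicious node $j$ writes $e(c_j)$ in all messages that it sends or relays. Each Byzantine node writes $e(c_j)$ in all messages that it passes to its out-neighbor $j$.

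We show by induction on time that every normal $i\in\cW$ keeps the state $1$ and transmits $e(1)$. Fix a set $\cT$ of at most $f$ nodes, not containing $i$, that covers $\cC_i(\cV\setminus(\cW\cup\cB))$. By Definition~\ref{def:msr}, it suffices to show that every $P\in\cP_i$ avoiding $\cT$ delivers $e(1)$. Let $P'$ be the part of $P$ that starts at its last adversary, or $P'=P$ if $P$ is normal. Each terminal segment of $P'$ is clean and avoids $\cT$, so its source lies in $\cW\cup\cB$. Thus all nodes of $P'$ are in $\cW$, except possibly for a Byzantine source. Whether that source is normal, malicious, or Byzantine, it passes $e(1)$ to the next node, and the normal relays forward it unchanged.

In the same way, the normal nodes of $\cW'$ keep the state $0$. Hence the normal nodes never agree.

(Sufficiency) Safety follows from Lemma~\ref{lem:upper}(a), since both $y_i^D$ and $-\tilde y_i^D$ lie in $\cS$. Let $M_t$ refer to the tracker $y$, and let $-m_t$ be the same quantity for $\tilde y$. Then $M_t$ is nonincreasing, $m_t$ is nondecreasing, and both lie in $\cS$. Put $J_t=\langle m_t,M_t\rangle$. Let $\varepsilon_t=1$ if $m_t<M_t$ and $\varepsilon_t=0$ otherwise.

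The sequence $\varepsilon_t$ changes at most once. The intervals $J_t$ decrease while $\varepsilon_t=1$ and increase while $\varepsilon_t=0$. By Lemma~\ref{lem:sigma}(b), the pair $\lambda_t=(\varepsilon_t,\sigma(J_t))$ changes at most $2b+1$ times.

Call round $t$ \emph{good} if $t\ge D$ and $\lambda$ is constant from $t^-=t-D$ to $t^+=t+n+1$. Take a time $k$ in a good round $t$ and a node $i\in\cN$. Put $p=y_i^D[k]$ and $\tilde p=-\tilde y_i^D[k]$. Applying \eqref{eq:sandwich} to both trackers gives
\begin{align*}
m_{t^-}\le\tilde p\le m_{t^+}<M_{t^+}\le p\le M_{t^-}&\quad\text{if }\varepsilon_t=1,\\
M_{t^+}\le p\le M_{t^-}\le m_{t^-}\le\tilde p\le m_{t^+}&\quad\text{if }\varepsilon_t=0.
\end{align*}
In each case $\langle p,\tilde p\rangle$ contains one of $J_{t^-},J_{t^+}$ and is contained in the other. Lemma~\ref{lem:sigma}(a) yields $x_i[k]=\sigma(J_t)$, which does not depend on $i$.

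A change $\lambda_q\ne\lambda_{q+1}$ affects only the $D+n+1$ rounds with $q-n\le t\le q+D$. Counting also the first $D$ rounds, at most $R$ rounds are not good. In particular, all sufficiently late rounds are good. Since $\sigma(J_t)$ is eventually constant, agreement follows. In a synchronous network each round is one time step, which gives the stated count.
\end{proof}

\begin{remark}\label{rem:late}
The theorem shows that the agents first agree by time $R$. It does not bound the time $k_a$ of the final agreement, and Algorithm~1 admits no such bound. For example, take the complete graph on three nodes with $l=f=1$ and normal initial states $0$ and $1$. While the malicious node is silent, $J_t=[0,1]$ and the agents agree on $0$. If it later broadcasts $e(1)$, then $J_t$ becomes $\{1\}$ and both agents move to $1$. The agents therefore cannot take irrevocable decisions. For the same reason, the next section does not conflict with \cite{flp,khan-async}.
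\end{remark}

\section{Asynchronous Network}\label{sec:asyn}

\subsection{Asynchronous Updates with Delays}

Our main result is that neither the algorithm nor the graph condition has to change when synchrony is dropped.

\begin{theorem}\label{thm:asyn}
Let the network have $l$-hop communication, let $\cA$ be $f$-local with Byzantine subset $\cB$, and let $D\ge n$. Algorithm~1 achieves resilient quantized consensus for $(\cA,\cB)$ under all update times and delays that satisfy Assumption~\ref{as:time} if and only if $\cG$ is cover robust for $(\cA,\cB)$. This condition is necessary for every algorithm of MSR type.

When it holds, the normal states are all equal throughout all but at most $R$ rounds, with $R$ as in \eqref{eq:R}. If the delays in Assumption~\ref{as:time}(b),(c) are at most $\tau$ and each normal node updates in every $\overline k$ consecutive steps, then they are all equal at all but at most $(\tau+\overline k)R$ time steps. The nodes need not know $\tau$, $\overline k$, or $K$.
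\end{theorem}

\begin{proof}
(Necessity) The synchronous run constructed for Theorem~\ref{thm:syn} satisfies Assumption~\ref{as:time}.

(Sufficiency) Every run can be divided into rounds. Indeed, let $\kappa_t$ be given. There are finitely many paths, and finitely many broadcasts up to time $\kappa_t$. So Assumption~\ref{as:time}(b),(c) gives a time $\kappa_t'\ge\kappa_t$ satisfying (R2) and (R3), and part (a) then gives $\kappa_{t+1}$ satisfying (R1). Lemmas~\ref{lem:upper} and \ref{lem:lower} and the sufficiency proof of Theorem~\ref{thm:syn}, up to its last sentence, were written for arbitrary rounds. They give safety, agreement, and the bound $R$. In the bounded case, we may take $\kappa_t=t(\tau+\overline k)$ and $\kappa_t'=\kappa_t+\tau$.
\end{proof}

Lemma~\ref{lem:rel} translates this into the conditions of \cite{yi}.

\begin{corollary}\label{cor}
Let $D\ge n$ and let Assumption~\ref{as:time} hold. Algorithm~1 achieves resilient quantized consensus, with the bounds of Theorem~\ref{thm:asyn}, in each of the following cases:
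\begin{enumerate}
\item the adversaries are $f$-total malicious, and $\cG$ is $(f+1,f+1)$-robust with $l$ hops;
\item the adversaries are $f$-total or $f$-local Byzantine, and $\cG$ is $(f+1)$-strictly robust with $l$ hops under that model.
\end{enumerate}
For $l=1$, these conditions are also necessary for every algorithm of MSR type.
\end{corollary}

Case 1) replaces the sufficient condition of \cite[Theorem~3]{yi} by the condition stated there as necessary. It was observed in \cite{dibaji} and \cite[Remark~2]{yi} that delays let malicious nodes imitate Byzantine ones. The next statement makes this precise within our assumptions. It shows that case 1) cannot be obtained by a better analysis of QMW-MSR.

\begin{proposition}\label{prop:qmw}
Suppose that $\cG$ is not cover robust for $(\cA,\cA)$. Then there is a run of QMW-MSR that never reaches agreement, in which all nodes of $\cA$ are malicious, Assumption~\ref{as:time} holds, and all messages arrive in order with delay at most $1$.
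\end{proposition}

\begin{proof}
Let $\cW,\cW'\subseteq\cN$ be disjoint closed sets for $(\cA,\cA)$. The nodes of $\cW$ start from $1$ and the other normal nodes from $0$. They update at all times $k\ge1$. At time $k$, each adversary writes $k\bmod2$ in all messages that it sends or relays. On edges from $\cA$ into $\cW$, the messages with value $0$ are delayed by one step and arrive just before the next ones. On the other edges from $\cA$ to $\cN$, the same is done for the value $1$. There are no other delays.

At each time $k\ge1$, the last values on all paths are then as in the necessity proof of Theorem~\ref{thm:syn} with $\cB=\cA$. QMW-MSR uses only these values, so $\cW$ stays at $1$ and $\cW'$ stays at $0$.
\end{proof}

\begin{remark}\label{rem:start}
Suppose that a node may update before it has heard along all normal paths, so that Assumption~\ref{as:time}(b) holds only for large $k$. Then set $z_P^s=-\infty$ until a message arrives along $P$, and keep $r_P=+\infty$. Read (R2) as including that a message has arrived. Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}(a) are unaffected, since a path not yet heard from neither raises the first bound in \eqref{eq:normal} nor lowers the second. Lemma~\ref{lem:lower}(b) needs in addition that clean paths from malicious sources have delivered a message by time $\kappa_0'$. By (R3), this holds if every malicious node broadcasts at time $0$. Thus Theorem~\ref{thm:asyn} remains true if the adversaries that are silent at time $0$ are counted in $\cB$. In particular, the Byzantine model needs no condition on the start.
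\end{remark}

\subsection{Networks of Unknown Size}

Under the bounded delays assumed in \cite{yi}, the bound $D$ can be dispensed with. Each node runs one tracker, with input $x_i[0]$, and chooses its own depth $D_i=\lceil\sqrt{\gamma_i}\,\rceil$ from a counter $\gamma_i$ that starts at $1$. Messages may now have any finite length. If a message has no entry of index $s$, then $y_P^s$ is read as its last entry. This also defines $z_P^\infty$. At an update, node $i$
\begin{enumerate}
\item applies \eqref{eq:u} and \eqref{eq:y} with $D_i$ in place of $D$;
\item sets $x_i[k+1]=y_i^{D_i}[k+1]$;
\item increases $\gamma_i$ by one if $\Phi_i(z^\infty[k])>x_i[k+1]$.
\end{enumerate}
A new depth takes effect at the next update.

\begin{theorem}\label{thm:unknown}
Let $\cA$ be $f$-local and let $\cG$ be cover robust for $(\cA,\cB)$. Suppose that Assumption~\ref{as:time} holds, that the delays on normal paths are at most $\tau$, and that each normal node updates in every $\overline k$ consecutive steps. Then the above variant, which uses none of $n$, $\tau$, and $\overline k$, achieves resilient quantized consensus. In every run, the counters of the normal nodes are eventually constant.
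\end{theorem}

The proof is in Appendix~B.

\subsection{Messages of Two Integers}

The gain in the graph condition does not depend on long messages either. Let $D\ge n$. Node $i$ transmits only $u_i$ and one more integer $w_i$, with $u_i[0]=x_i[0]$ and $w_i[0]=Dx_i[0]$. Let $w_P$ be the last value of $w$ received along $P$, or $+\infty$ if there is none, and put $\zeta_P=\max\{Dr_P,w_P\}$. An update applies \eqref{eq:u} and
\begin{equation}\label{eq:w}
w_i[k+1]=\max\{Du_i[k+1],\,\Phi_i(\zeta[k])-1\}.
\end{equation}
The state is $x_i=\lceil w_i/D\rceil$.

\begin{proposition}\label{prop:two}
If $\cA$ is $f$-local, $\cG$ is cover robust for $(\cA,\cB)$, $D\ge n$, and Assumption~\ref{as:time} holds, then this variant achieves resilient quantized consensus.
\end{proposition}

The proof is in Appendix~C. We do not claim the bound $R$ for either variant.

\section{Examples}\label{sec:ex}

The following examples are worked out exactly. The adversaries are $f$-total malicious.

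\subsection{A Four-Node Network}

Let $l=f=1$, and take the undirected graph on $\{1,2,3,4\}$ with all edges except $\{1,2\}$. It is $(2,2)$-robust. Indeed, a singleton $\cW$ has $\cX_{\cW}=\cW$, and if two disjoint sets have two nodes each, then nodes $3$ and $4$ both have two neighbors outside their own set.

Run synchronous QMW-MSR with $\cA=\{4\}$, $x_1[0]=0$, $x_2[0]=1$, and $x_3[0]\in\{0,1\}$. The state of node $3$ stays in $\{0,1\}$. Let node $4$ listen to node $3$ and broadcast $1-x_3[k]$ at time $k$. Then nodes $1$ and $2$ each receive exactly one value that differs from their own, and they discard it. They never agree, whatever the random roundings are.

Hence the sufficiency part of \cite[Theorem~1]{yi} does not extend to adversaries that observe the current states. The argument there lets a node leave the set of maximal nodes without joining the set of minimal nodes, which cannot happen when only two consecutive values remain. Algorithm~1 with $D=4$ withstands every adversary on this graph, and with binary initial states it is in disagreement for at most $R=31$ steps.

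\subsection{Complete Networks}

Let $f\ge1$. For $\cB=\emptyset$, a closed set in a complete graph omits at most $f$ nodes. So the graph is cover robust when $n\ge2f+1$, and Theorem~\ref{thm:asyn} applies. If $2f+1\le n\le3f$, choose $f$ adversaries and divide the other nodes into two nonempty sets of at most $f$ nodes. Both are closed for $(\cA,\cA)$. By Proposition~\ref{prop:qmw}, QMW-MSR then fails under delays for every $l$.

Without delays, it can still be very slow. Let $n=2f+1$ and $l=1$, and let the $f+1$ normal states be binary and not all equal. Some value $c$ is held by $a$ normal nodes, where $(f+1)/2\le a\le f$. Let $f-a$ adversaries broadcast $c$ and the others $1-c$. Then exactly $f$ nodes announce $c$. A normal node holding $1-c$ discards all these values and keeps its state. A normal node holding $c$ averages $f$ copies of $c$ with one copy of $1-c$, so it switches with probability $1/(f+1)$. Agreement at the next step thus has probability $(f+1)^{-a}$. Adversaries that observe the states can repeat this at every step. The expected time to the first agreement is therefore at least
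\[
(f+1)^{(f+1)/2}=2^{\Omega(n\log n)}.
\]
For Algorithm~1 with $D=n$, the bound \eqref{eq:R} is $7n+3$.

\subsection{Layered Networks}

The linear dependence on $n$ cannot be avoided. Take layers $\mathcal{L}_0,\dots,\mathcal{L}_g$ of $2f+1$ nodes each. The layer $\mathcal{L}_0$ is complete, and each node of $\mathcal{L}_j$ hears all of $\mathcal{L}_{j-1}$ for $j\ge1$. A closed set with a normal node in $\mathcal{L}_j$, $j\ge1$, contains at least $f+1$ nodes of $\mathcal{L}_{j-1}$, and hence a normal one. A closed set with a normal node in $\mathcal{L}_0$ contains a majority of $\mathcal{L}_0$. Any two closed sets therefore meet, and the graph is cover robust.

Consider any safe algorithm in a synchronous run without adversaries, where $\mathcal{L}_0$ starts from $1$ and all other nodes from $0$. The nodes of $\mathcal{L}_0$ cannot distinguish this run from the one with all states $1$, so they stay at $1$. As long as $kl<g$, the nodes of $\mathcal{L}_g$ cannot distinguish it from the run with all states $0$, so they are at $0$ at time $k$. The disagreement lasts at least $g/l$ steps, where $n=(2f+1)(g+1)$. For fixed $f$, $l$, and $K\ge1$, and $D=O(n)$, the bound of Theorem~\ref{thm:syn} is thus optimal up to a constant factor.

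\section{Conclusion}\label{sec:concl}

Resilient quantized consensus over multi-hop relays can be reached without randomization when the agents keep some memory. Under reliable broadcast and the start condition of Assumption~\ref{as:time}, asynchrony and delays call for no more robustness than the synchronous case. Given a bound on the network size, the number of rounds in disagreement is at most linear in this bound and logarithmic in the initial range. We leave open whether this count can be attained with a constant number of integers per message, and whether a local rule with the same guarantees can also bound the time of the last change when delays are bounded.

\appendices

\section{Proof of Lemma~\ref{lem:rel}}

A family containing $f+1$ paths that pairwise share only their end node is not coverable. Let $\cW,\cW'$ be disjoint closed sets.

(a) For $\cB=\emptyset$, it follows that $\cX_{\cW}$ and $\cX_{\cW'}$ contain no normal node. Both $\cW$ and $\cW'$ contain one, so $\cX_{\cW}\ne\cW$ and $\cX_{\cW'}\ne\cW'$. Also $|\cX_{\cW}|+|\cX_{\cW'}|\le|\cA|\le f$. This contradicts robustness.

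(b) For $i\in\cW\cap\cN$, the normal paths in $\cP_i$ with source outside $\cW$ belong to $\cC_i(\cV\setminus(\cW\cup\cB))$, so they are coverable. The same holds for $\cW'$. The sets $\cW\cap\cN$ and $\cW'\cap\cN$ then violate strict robustness.

(c) For $l=1$, a family is coverable exactly when it has at most $f$ paths, and $\cX_{\cW}$ consists of the nodes of $\cW$ with more than $f$ in-neighbors outside $\cW$. Suppose now that $\cW,\cW'$ violate $(f+1,f+1)$-robustness. Then $\cA=\cX_{\cW}\cup\cX_{\cW'}$ has at most $f$ nodes, and both sets have a node outside $\cA$. Each such node has at most $f$ in-neighbors outside its set, so both sets are closed for $(\cA,\emptyset)$. Likewise, two sets that violate strict robustness with respect to $\cA$ are closed for $(\cA,\cA)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:unknown}}

Rule \eqref{eq:u} is unchanged, and an entry of index $s\ge1$ is still computed from the records and from received entries of smaller index. Hence Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}(a) hold with the same proofs. This gives safety. Let $M$ be the final value of $\max_{i\in\cN}u_i[k]$.

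Put $\Delta=\tau+\overline k$. The times $\kappa_t=t\Delta$ and $\kappa_t'=\kappa_t+\tau$ satisfy (R1) and (R2), so Lemma~\ref{lem:upper}(b) applies to them. Choose $t_0$ with $M_{t_0}=M$. A counter grows by at most one per step, so at time $k\ge1$ all entries of normal nodes have index at most $\lceil\sqrt k\,\rceil$. For large $k$ we have $k\ge(t_0+\lceil\sqrt k\,\rceil)\Delta$, and thus all these entries are at most $M$. By Assumption~\ref{as:time}(b) and \eqref{eq:normal}, every sufficiently late update of a normal node satisfies
\begin{equation}\label{eq:late}
x_i[k+1]\le M,\qquad\Phi_i(z^\infty[k])\le M.
\end{equation}

Apply Lemma~\ref{lem:lower}(a) to any sequence of rounds satisfying (R1)--(R3). It gives a closed set $\cW$ on which $u_j[k]\ge M$ for all $k$. We show by induction on $h$ that for each $i\in\cW_h\cap\cN$, the counter $\gamma_i$ is eventually constant and $x_i$ is eventually $M$.

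For $h=0$, we have $x_i\ge u_i\ge M$. By \eqref{eq:late}, late updates give $x_i=M$ and do not increase the counter.

Let $i\in\cW_{h+1}\setminus\cW_h$, and let $d$ be the largest final depth of a node in $\cW_h\cap\cN$. At late updates, $z_P^s\ge M$ for all $P\in\cC_i(\cW_h)$ and $d\le s\le\infty$. For a normal source, this holds because $y_P^s$ is then the last entry of its message, which equals $M$. For a malicious source, it follows from \eqref{eq:rec}. By \eqref{eq:phi} and \eqref{eq:late}, late updates have $\Phi_i(z^\infty[k])=M$, and they give $x_i[k+1]=M$ whenever $D_i>d$. Thus a late update increases $\gamma_i$ exactly when it gives a state below $M$, and this requires $\gamma_i\le d^2$. It can therefore happen only finitely often, which completes the induction.

By Lemma~\ref{lem:prop}, the claim covers all normal nodes. \hfill$\square$

\section{Proof of Proposition~\ref{prop:two}}

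Rule \eqref{eq:u} is unchanged, so the statements on $u_i$ in Lemma~\ref{lem:upper}(a) and Lemma~\ref{lem:lower}(a) hold. Induction with \eqref{eq:normal} gives $Du_i\le w_i\le D\max\cS$, and hence safety. Write $M=M_\infty$ and
\[
\omega_t=\max\{w_i[k]:i\in\cN,\ k\ge\kappa_t\}.
\]
Once $M_t=M$, property ($\ast$), \eqref{eq:normal}, and \eqref{eq:w} give $\omega_{t+1}\le\max\{DM,\omega_t-1\}$. So eventually $w_i\le DM$ for all $i\in\cN$.

Let $\cW$ be a closed set on which $u_j[k]\ge M$ for all $k$. We claim that $w_i[k]\ge DM-h$ for $i\in\cW_h\cap\cN$ and $k\ge\kappa_h$. For $h=0$, this follows from $w_i\ge Du_i$. For $i\in\cW_{h+1}\setminus\cW_h$ and $k\ge\kappa_{h+1}$, consider the update that produced $w_i[k]$. It had $\zeta_P\ge DM-h$ on all paths in $\cC_i(\cW_h)$, by ($\ast$) and the induction hypothesis for normal sources, and by \eqref{eq:rec} for malicious ones. Then \eqref{eq:phi} and \eqref{eq:w} give $w_i[k]\ge DM-h-1$.

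By Lemma~\ref{lem:prop} and $n-1<D$, eventually $DM-D<w_i\le DM$, that is, $x_i=M$, for all $i\in\cN$. \hfill$\square$

\end{document}
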